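# THE JOINT RANGE OF THE CONVERGENCE FACTORS OF RESTARTED KRYLOV SUBSPACE EIGENSOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard estimates for restarted Krylov subspace eigensolvers bound the convergence factor from above, for one subspace dimension at a time. This paper asks which factors occur when the dimensions $k=2,\dots,K$ are all run from the same initial vector. Let $e_d$ be the polynomial minimax value of degree $d$ on the unwanted spectrum of a symmetric positive definite matrix with more than $K$ distinct eigenvalues. For almost every initial vector, the asymptotic factor of the largest Ritz value lies in $[e_{2k-2},e_{k-1}^2]$, and no smaller closed set has this property.

The main result is that the dimensions are otherwise independent, provided that the gap ratio is bounded below and every unwanted eigenvalue has sufficiently many sufficiently close neighbors. Every point of the product of these intervals is then approximated, to a prescribed accuracy, on an open set of initial vectors. Consequences include a classification of the rankings of subspace dimensions that can occur with positive probability and a sharp comparison between any two dimensions.

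**Key words.** Krylov subspace, restarted Lanczos method, asymptotic convergence factor, lower bound, orthogonal polynomials.

## 1. Introduction

Let $A$ and $M$ be symmetric positive definite matrices. The smallest eigenvalue of $Au=\lambda Mu$ can be computed with little storage by repeated Rayleigh-Ritz projections to $k$-dimensional Krylov subspaces of $A^{-1}M$. Neymeyr and Zhou [8] bound the error reduction in one such step by a Chebyshev factor which decreases with $k$. In their Experiment II they also formulate the natural rule that a larger $k$ needs fewer restarts.

Two questions arise. How much faster than the upper bounds can the iteration converge? And what does the speed for one dimension imply for the other dimensions, on the same matrix and from the same vector? We study both in exact arithmetic.

### 1.1. The restarted iteration and its convergence factor

As in [8], we work with $H=A^{-1/2}MA^{-1/2}$, its distinct eigenvalues $\mu_1>\dots>\mu_m$, and $\mu(y)=y^THy/y^Ty$. Starting from $y^{(0)}=y$, the iterate $y^{(\ell+1)}$ is a Ritz vector for the largest Ritz value of $H$ in

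$$\operatorname{span}\{y^{(\ell)},Hy^{(\ell)},\dots,H^{k-1}y^{(\ell)}\},\qquad 2\le k<m. \tag{1.1}$$

We call $y$ *complete* if its projections to all eigenspaces are nonzero. Once $\mu(y^{(\ell)})>\mu_2$, we use the error measure of [8] and define

$$\Delta_\ell=\frac{\mu_1-\mu(y^{(\ell)})}{\mu(y^{(\ell)})-\mu_2},\qquad \sigma_k(y)=\lim_{\ell\to\infty}\frac{\Delta_{\ell+1}}{\Delta_\ell}.$$

For complete $y$ this limit exists and lies in $(0,1)$. The number of restarts needed to reach a tolerance $\mathrm{tol}\to0$ is therefore asymptotic to $\log(\mathrm{tol})/\log\sigma_k(y)$.

### 1.2. Polynomial minimax values

Put $X=\{\mu_1-\mu_j: 2\le j\le m\}$. For a nonempty compact set $E\subset(0,\infty)$ let

$$e_d(E)=\min_{\deg q\le d,\ q(0)=1}\ \max_{x\in E}|q(x)|,\qquad I_k(E)=\big[e_{2k-2}(E),\,e_{k-1}(E)^2\big].$$

We have $e_d<1$ for $d\ge1$, and $e_d=0$ exactly if $|E|\le d$.

The value $e_d(E)$ is continuous in $E$ with respect to the Hausdorff distance. Upper semicontinuity follows by fixing a minimizer. Lower semicontinuity is trivial if $|E|\le d$, and otherwise follows because the minimizers for nearby sets have bounded coefficients.

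Composing a minimizer with the Chebyshev polynomial $T_j$ gives

$$e_{jd}(E)\le 1/T_j(1/c)\qquad\text{if } e_d(E)\le c,\quad 0<c<1. \tag{1.2}$$

The case $j=2$ shows that $I_k(E)$ has positive length if $|E|\ge k$.

### 1.3. Aim and overview of the paper

We show that $(\sigma_2,\dots,\sigma_K)$ belongs to the box $I_2(X)\times\dots\times I_K(X)$ for almost every $y$. We also show that it nearly fills this box if the unwanted eigenvalues are sufficiently crowded. Section 2 reviews earlier results. Section 3 contains the main theorem and its proof. Section 4 evaluates the box for three families of spectra.

## 2. Known estimates and related results

We first recall the two estimates from [8, Theorem 3.1] which concern $\mu_1$. The first goes back to Knyazev [7].

**Theorem 2.1.** *Let $2\le k<m$ and $\gamma_1=(\mu_1-\mu_2)/(\mu_2-\mu_m)$. If $\mu(y^{(\ell)})\in(\mu_2,\mu_1)$, then*

$$\Delta_{\ell+1}\le T_{k-1}^{-2}(1+2\gamma_1)\,\Delta_\ell. \tag{2.1}$$

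*If $y^{(\ell)}$ is not orthogonal to the eigenspace $\mathcal W_1$ of $\mu_1$, then the angles in the $H$ inner product satisfy*

$$\tan\angle_H(y^{(\ell+1)},\mathcal W_1)\le\prod_{j=1}^{k-1}\frac{\mu_2-\mu_{m+1-j}}{\mu_1-\mu_{m+1-j}}\,\tan\angle_H(y^{(\ell)},\mathcal W_1). \tag{2.2}$$

By (2.2), $\mu(y^{(\ell)})\to\mu_1$ for every complete $y$. Sharp worst-case Ritz value estimates were obtained by Zhuk and Bondarenko [17] and by Zhou and Neymeyr [13]. The upper endpoint of $I_k$ is a bound of this known type.

The asymptotics of (1.1) resemble those of conjugate gradients restarted after $s=k-1$ steps. The description of that method by spectral measures is due to Akaike [1] and Forsythe [5]; see also [11]. Zhuk proved that the restart polynomials converge along even and odd steps, for eigenvalue problems [15] and for linear systems [16]. He also proved local convergence near certain two-cycles [14]. Colbrook, Stepaniants and Townsend [2, Lemma 2.1] give a short proof of the convergence of the polynomials, which we adapt in Lemma 3.2. They also note the resulting bound on the limit polynomial at eigenvalues whose components never vanish. For $s=1$ and linear systems, the range of the asymptotic factor is studied in [1, 9, 18].

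Parts (i) and (ii) of Theorem 3.1 concern a single dimension and build on these ideas. We know [14, 16] through the account in [2], and do not exclude that they contain analogues of these two parts for linear systems. The main new assertion is part (iii).

Different restart lengths were compared by Embree [4], who gave nonsymmetric systems on which a longer GMRES cycle is slower. Duintjer Tebbens and Meurant [3] examine this effect by constructing nonsymmetric systems with prescribed convergence curves. In Theorem 3.1 the matrix is symmetric and given, and only the initial vector is chosen.

## 3. The range of the convergence factors

**Theorem 3.1.** *Let $H$ be symmetric and positive definite with distinct eigenvalues $\mu_1>\dots>\mu_m$.*

*(i) Lower bound: Let $2\le k<m$. For every complete $y$, the limit $\sigma_k(y)$ exists and $0<\sigma_k(y)\le e_{k-1}(X)^2$. For Lebesgue almost every $y$,*

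$$\sigma_k(y)\ge e_{2k-2}(X). \tag{3.1}$$

*(ii) Sharpness: Let $2\le k<m$, $c\in I_k(X)$ and $\varepsilon>0$. There is a nonempty open set of complete vectors with $\mu(y)>\mu_2$ on which $|\Delta_{\ell+1}/\Delta_\ell-c|\le\varepsilon$ for all $\ell\ge0$.*

*(iii) Independence: For all $K\ge2$, $\gamma>0$ and $\varepsilon>0$ there is a $\delta>0$ with the following property. Suppose that $\gamma_1\ge\gamma$ and*

$$\big|\{x'\in X:\ |x'-x|\le\delta(\mu_1-\mu_m)\}\big|\ge K^3\qquad\text{for every }x\in X. \tag{3.2}$$

*Choose any numbers $c_k\in I_k(X)$, $k=2,\dots,K$. Then there is a nonempty open set of complete vectors with $\mu(y)>\mu_2$ on which, simultaneously for $k=2,\dots,K$, the iteration of dimension $k$ satisfies*

$$|\Delta_{\ell+1}/\Delta_\ell-c_k|\le\varepsilon\qquad\text{for all }\ell\ge K^2. \tag{3.3}$$

**Remark.** Condition (3.2) holds whenever $X$ is sufficiently close, in the Hausdorff distance, to a fixed compact set without isolated points, such as an interval. It also holds if the points of a fixed finite set are split into sufficiently tight clusters of $K^3$ points. It fails if an unwanted eigenvalue is well separated, as is typical for the inverse of an elliptic operator. Parts (i) and (ii) still apply in that case. The proof gives no explicit value of $\delta$, and the open sets may be very small.

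Section 3.1 reduces the iteration to a recurrence for measures and proves (i). Section 3.2 constructs a stable two-cycle for each factor in the interior of $I_k$. Section 3.3 constructs a single initial measure which sends every dimension to its own prescribed cycle.

### 3.1. Proof of the lower bound (3.1)

Put $s=k-1$, and fix a compact interval $J\subset(0,\infty)$ whose interior contains the sets $X$ and $E$ under consideration. For a polynomial, $\|\cdot\|$ is the Euclidean norm of its coefficients. For a finite set $Z$ put $\Pi_Z(x)=\prod_{z\in Z}(x-z)$. For a signed measure $\chi$ on $J$ of total mass zero, $\|\chi\|_*$ is the supremum of $|\int f\,d\chi|$ over all $1$-Lipschitz functions $f$. This norm metrizes weak convergence of probability measures on $J$.

Let $\nu$ be a finitely supported probability measure on $J$ with at least $s+1$ atoms. Let $\pi_\nu$ be its monic orthogonal polynomial of degree $s$, and $q_\nu=\pi_\nu/\pi_\nu(0)$. Define

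$$b(\nu)=\int\pi_\nu^2\,d\nu,\qquad \Phi_s\nu=\frac{\pi_\nu^2\,\nu}{b(\nu)},\qquad F(\nu)=\frac{\int q_\nu^2\,x^{-1}d\nu}{\int x^{-1}d\nu}.$$

The polynomial $\pi_\nu$ changes sign $s$ times on the support of $\nu$. Hence its zeros lie in $J$, and $\Phi_s\nu$ again has at least $s+1$ atoms. All these objects depend continuously on $\nu$.

If $\deg q\le s$ and $q(0)=1$, then $(q-q_\nu)/x$ is orthogonal to $q_\nu$, so that

$$\int q_\nu q\,x^{-1}d\nu=\int q_\nu^2\,x^{-1}d\nu. \tag{3.4}$$

The Cauchy-Schwarz inequality now gives $F(\nu)\le e_s(\operatorname{supp}\nu)^2$.

A sequence of such probability measures is an *$\eta$-orbit* if

$$\nu_{\ell+1}=\varphi_\ell\,\Phi_s\nu_\ell,\qquad |\log\varphi_\ell|\le\eta_\ell,\qquad \sum_\ell\eta_\ell\le\eta,$$

with positive functions $\varphi_\ell$ and numbers $\eta_\ell$. For an orbit we write $\pi_\ell=\pi_{\nu_\ell}$, $b_\ell=b(\nu_\ell)$, $\eta'_\ell=2\eta_\ell+\eta_{\ell+1}$, and

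$$P_\ell=\frac{\pi_\ell\pi_{\ell+1}}{b_\ell},\qquad D_\ell=\int(P_\ell-1)^2d\nu_\ell.$$

**Lemma 3.2.** *For a $1$-orbit one has $\int P_\ell\,d\nu_\ell=1$, $\sum D_\ell<\infty$, and*

$$\nu_{\ell+2}=\psi_\ell\,\frac{P_\ell^2}{1+D_\ell}\,\nu_\ell\quad\text{with }|\log\psi_\ell|\le\eta'_\ell, \tag{3.5}$$

$$\|\pi_{\ell+2}-\pi_\ell\|+\|P_{\ell+1}-P_\ell\|\le C(D_\ell+\eta_\ell'), \tag{3.6}$$

$$|P_\ell(0)F(\nu_\ell)-1|\le C\sqrt{D_\ell}. \tag{3.7}$$

*Moreover $\|P_\ell\|+D_\ell\le C$. The constant depends only on $s$, $J$ and a positive lower bound for $b_0$.*

*Proof.* Since $\deg(\pi_{\ell+1}-\pi_\ell)<s$, we have $\int P_\ell\,d\nu_\ell=1$. Therefore

$$1+D_\ell=\int P_\ell^2\,d\nu_\ell=\frac1{b_\ell}\int\pi_{\ell+1}^2\varphi_\ell^{-1}d\nu_{\ell+1},$$

and $b_{\ell+1}/b_\ell$ agrees with $1+D_\ell$ up to a factor between $\exp(-\eta_\ell)$ and $\exp(\eta_\ell)$. This proves (3.5). Together with $b_\ell\le|J|^{2s}$, it also gives $b_\ell\ge b_0/3$, $\sum D_\ell<\infty$, the bounds on $P_\ell$ and $D_\ell$, and $|b_{\ell+1}-b_\ell|\le C(D_\ell+\eta_\ell)$.

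Consider the probability measures on $J$ for which all monic polynomials of degree $s$ have squared norm at least $b_0/3$. They form a weakly compact set, and each has at least $s+1$ support points. Hence $\int g^2d\nu_\ell\ge\|g\|^2/C$ for all $\ell$ and $\deg g<s$.

Take $g=\pi_{\ell+2}-\pi_\ell$. Orthogonality and (3.5) give

$$\int g^2d\nu_{\ell+2}=-\int g\pi_\ell\,d\nu_{\ell+2}=-\frac{\int g\pi_\ell P_\ell^2\,d\nu_\ell}{1+D_\ell}+O(\eta_\ell'\|g\|).$$

Insert $P_\ell^2=(P_\ell-1)^2+2P_\ell-1$. The first term contributes $O(D_\ell\|g\|)$ and the last contributes zero. For the middle term,

$$\int g\pi_\ell P_\ell\,d\nu_\ell=\int g\pi_{\ell+1}(\varphi_\ell^{-1}-1)\,d\nu_{\ell+1}=O(\eta_\ell\|g\|).$$

Thus $\|g\|\le C(D_\ell+\eta'_\ell)$. The identity $P_{\ell+1}-P_\ell=\pi_{\ell+1}(\pi_{\ell+2}/b_{\ell+1}-\pi_\ell/b_\ell)$ completes the proof of (3.6).

Finally, (3.4) with $q=\pi_{\ell+1}/\pi_{\ell+1}(0)$ shows that $P_\ell(0)F(\nu_\ell)=\int P_\ell x^{-1}d\nu_\ell\big/\int x^{-1}d\nu_\ell$. This implies (3.7). □

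We now connect orbits with the iteration (1.1). Let $t_\ell=\mu_1-\mu(y^{(\ell)})$ and $a=\mu_1-\mu_2$. Let $\omega_\ell$ be the spectral measure of $y^{(\ell)}$ for $\mu_1I-H$, scaled to have mass one at $0$.

Suppose that $\omega_\ell$ has at least $s+1$ atoms in $X$. By the standard theory of the Lanczos method [10, Chapter 12], its monic orthogonal polynomial of degree $s+1$ has simple positive zeros, the smallest being $t_{\ell+1}$. If this polynomial is written as $(x-t_{\ell+1})\pi_\ell$, then $y^{(\ell+1)}$ is a multiple of $\pi_\ell(\mu_1I-H)y^{(\ell)}$. Thus

$$\omega_{\ell+1}=\big(\pi_\ell/\pi_\ell(0)\big)^2\omega_\ell. \tag{3.8}$$

Since $(x-t_{\ell+1})\pi_\ell$ changes sign $s+1$ times on the support, $\omega_{\ell+1}$ again has at least $s+1$ atoms in $X$.

**Lemma 3.3.** *Let $y$ be complete with $\mu(y)>\mu_2$. Let $\nu_\ell$ be the probability measure proportional to $x(x-t_{\ell+1})\omega_\ell$.*

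*(a) The measures $\nu_\ell$ form a $\Delta_0$-orbit, each depends continuously on $y$, and*

$$(1+\Delta_\ell)^{-2}F(\nu_\ell)\le\Delta_{\ell+1}/\Delta_\ell\le(1+\Delta_\ell)^2F(\nu_\ell). \tag{3.9}$$

*(b) For every probability measure $\nu$ with support $X$ there are complete vectors $y_\zeta$, independent of $k$, such that $\Delta_0\to0$ and $\nu_\ell\to\Phi_s^\ell\nu$ as $\zeta\to0$, for each fixed $\ell$.*

*Proof.* (a) The polynomial $(x-t_{\ell+1})\pi_\ell$ is $\omega_\ell$-orthogonal to $xg$ for $\deg g<s$. Hence $\pi_\ell=\pi_{\nu_\ell}$. By (3.8), $\nu_{\ell+1}$ is proportional to $\frac{x-t_{\ell+2}}{x-t_{\ell+1}}\Phi_s\nu_\ell$. On $X$ this quotient lies between $1$ and $\exp(\eta_\ell):=\frac{a-t_{\ell+2}}{a-t_{\ell+1}}$. The sum of the $\eta_\ell$ telescopes and is at most $\log\frac a{a-t_0}=\log(1+\Delta_0)\le\Delta_0$. Continuity follows from (3.8).

Let $Q_\ell$ be the total mass of $\omega_\ell$ and $G_\ell=\int x\,d\omega_\ell=t_\ell Q_\ell$. From $G_\ell\ge a(Q_\ell-1)$ we get $1\le Q_\ell\le1+\Delta_\ell$. Since $a\Delta_\ell=G_\ell(1+\Delta_\ell)/Q_\ell$, it follows that

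$$G_\ell\le a\Delta_\ell\le(1+\Delta_\ell)G_\ell.$$

Further, $x/(1+\Delta_\ell)\le x-t_{\ell+1}\le x$ on $X$. So each of $\Delta_{\ell+1}/\Delta_\ell$ and $F(\nu_\ell)$ is within a factor $1+\Delta_\ell$ of $G_{\ell+1}/G_\ell$. This proves (3.9).

(b) Choose $y_\zeta$ so that $\omega_0=\zeta x^{-2}\nu$ on $X$, with $\zeta>0$. Then $\Delta_0\to0$ and $\nu_0\to\nu$. Apply (a) and the continuity of $\Phi_s$. □

*Proof of Theorem 3.1 (i).* By (2.2), a tail of the iteration has $0<\Delta_\ell\le1$ and so defines a $1$-orbit. By (3.6), $P_\ell$ converges to a polynomial $P_\infty$ of degree at most $2s$. By (3.7) and (3.9),

$$0<\sigma_k(y)=1/P_\infty(0)=\lim F(\nu_\ell)\le e_s(X)^2.$$

Suppose that $\omega_\ell(\{x\})>0$ for all $\ell$ and all $x\in X$. By (3.5), $\nu_{\ell+2}(\{x\})/\nu_\ell(\{x\})\to P_\infty(x)^2$. These masses are bounded, so $|P_\infty|\le1$ on $X$. The polynomial $P_\infty/P_\infty(0)$ then proves (3.1).

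It remains to show that the supposition holds almost everywhere. Fix $\ell$ and $x$. The map (3.8) on the masses in $X$ is real analytic near every nonnegative vector with at least $s+1$ positive entries. Hence $\omega_\ell(\{x\})$ is analytic in the initial masses near each such vector. It is positive if exactly $s+1$ initial masses are positive and one of them is at $x$, since no atom can then be lost. By continuity it is not identically zero on $(0,\infty)^{m-1}$, so its zeros there form a null set. The map from complete vectors to their initial masses is a submersion. Thus the corresponding vectors form a null set as well, and we take the countable union over $\ell$ and $x$. □

### 3.2. Stable cycles and proof of the sharpness

**Lemma 3.4.** *Let $E\subset(0,\infty)$ be compact with at least $s+1$ points, and let $e_{2s}(E)<c<e_s(E)^2$. There is a probability measure $\nu^*$, whose support $Z\subset E$ has $s+1$ points, such that $P^*=\pi_{\nu^*}\pi_{\Phi_s\nu^*}/b(\nu^*)$ satisfies*

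$$P^*(0)=1/c,\qquad P^*=1\ \text{ on }Z,\qquad |P^*|<1\ \text{ on }E\setminus Z. \tag{3.10}$$

*In particular, $\Phi_s^2\nu^*=\nu^*$.*

*Proof.* We use a polynomial which oscillates between two obstacles, in the spirit of Karlin [6]. Fix $R>\max E$ and $\beta\in(e_{2s}(E)/c,1)$. For $\theta\ge0$ let

$$\mathcal C_\theta=\{P:\ \deg P\le2s,\ \ -\beta\le P\le1\text{ on }E,\ \ P\ge-\theta\text{ on }[0,R]\}.$$

This set is closed and convex and contains $0$. It is also bounded: a recession direction would vanish on $E$ and be nonnegative on $[0,R]$, and so would have $s+1$ double zeros. The function $V(\theta)=\max_{P\in\mathcal C_\theta}P(0)$ is concave and nondecreasing. By compactness it is continuous at $0$, hence on $[0,\infty)$.

By the Markov-Lukács theorem [12, §1.21], a polynomial of degree at most $2s$ which is nonnegative on $[0,R]$ equals $f^2+x(R-x)g^2$ with $\deg f\le s$ and $\deg g<s$. For a member of $\mathcal C_0$ this gives $|f|\le1$ on $E$. Thus $V(0)\le e_s(E)^{-2}<1/c$. On the other hand, if $q$ attains $e_{2s}(E)$, then $q/c\in\mathcal C_\theta$ for large $\theta$. Therefore $V(\theta)=1/c$ for some $\theta>0$. Let $P$ be a maximizer for this $\theta$.

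Since $P(0)>1$, the polynomial $P$ is not constant and has finitely many active constraints. Mark the points where the upper constraint is active with $-$. Mark the point $0$ and the points where a lower constraint is active with $+$. If these marks changed at most $2s$ times, a polynomial of degree at most $2s$ would have these strict signs. Adding a small multiple of it to $P$ would preserve the constraints and increase $P(0)$. Hence there are points

$$0<z_0<v_1<z_1<\dots<v_s<z_s,\qquad z_i\in E,\quad P(z_i)=1,\quad P(v_i)<0.$$

Put $Z=\{z_0,\dots,z_s\}$. Counted with multiplicity, $P-1$ has at least two zeros in each interval $(v_i,v_{i+1})$. It follows that

$$P-1=\alpha\,\Pi_Z\prod_{i=1}^{s-1}(x-z_i'),\qquad \alpha>0,\quad z_i'\in(v_i,v_{i+1}).$$

Thus $P>1$ exactly outside $[z_0,z_s]$ and strictly between $z_i$ and $z_i'$.

Move each $z_i'\ne z_i$ slightly towards $z_i$, and adjust $\alpha$ to retain the value at $0$. The resulting polynomial $P^*$ satisfies $\{P^*\ge1\}\subset Z\cup\{P>1\}$, so $P^*<1$ on $E\setminus Z$. If the move is small, then $P^*>-1$ on $E$ and $P^*(v_i)<0$. This gives (3.10).

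Let $\pi$ be monic of degree $s$ and vanish at one zero of $P^*$ in each $(z_{i-1},z_i)$. Give $z_i$ a mass proportional to $1/(\pi(z_i)\Pi_Z'(z_i))$. These masses are positive by interlacing and define $\nu^*$. The identity $\sum_i g(z_i)/\Pi_Z'(z_i)=0$ for $\deg g<s$ shows that $\pi_{\nu^*}=\pi$.

With $f=P^*/\pi$, the masses of $\Phi_s\nu^*$ are proportional to $1/(f(z_i)\Pi_Z'(z_i))$. By the same identity, $\pi_{\Phi_s\nu^*}$ is a multiple of $f$. So $\pi_{\nu^*}\pi_{\Phi_s\nu^*}/b(\nu^*)$ is a multiple of $P^*$. Both have $\nu^*$-integral one, and hence they coincide. □

The next lemma shows that the factor of this cycle is stable, uniformly over all spectra near $E$. Such spectra may contain points at which $P^*>1$, and $P^*-1$ may have double zeros. We therefore use a summation argument instead of a linearization.

**Lemma 3.5.** *Let $E$, $c$ and $\nu^*$ be as in Lemma 3.4, and let $\varepsilon>0$. For all sufficiently small $\tau>0$, every $\tau$-orbit supported within distance $\tau$ of $E$ and with $\|\nu_0-\nu^*\|_*<\tau$ satisfies $|F(\nu_\ell)-c|\le\varepsilon$ for all $\ell\ge0$.*

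*Proof.* Let $\nu_\ell^*=\Phi_s^\ell\nu^*$ and $\pi_\ell^*=\pi_{\nu_\ell^*}$. Both sequences have period two. Put $\Sigma_L=\sum_{\ell<L}D_\ell$. The symbol $o(1)$ refers to $\tau\to0$, uniformly in the orbit and the indices. By continuity at the first two steps and by (3.6),

$$\|\pi_\ell-\pi_\ell^*\|+\|P_\ell-P^*\|\le C\Sigma_\ell+o(1). \tag{3.11}$$

*(I) Control of the measures.* Let $\alpha\in(0,1]$. We claim that, if $\beta$ and $\tau$ are sufficiently small, then

$$\Sigma_\ell\le\beta\quad\Longrightarrow\quad\|\nu_j-\nu_j^*\|_*\le\alpha\quad\text{for }j=\ell,\ell+1,\ell+2. \tag{3.12}$$

Otherwise take counterexamples with $\beta,\tau\to0$, with $\ell$ of fixed parity, and with $\nu_\ell$ converging weakly to a probability measure $\bar\nu$ on $E$. By (3.11), $\int P^*d\bar\nu=1$. So (3.10) forces $\bar\nu$ to be supported in $Z$.

Also $\int g\pi_\ell^*\,d\bar\nu=0$ for $\deg g<s$. Since $\pi_\ell^*$ has no zero in $Z$, these $s$ equations determine the $s+1$ masses up to a factor. Thus $\bar\nu=\nu_\ell^*$. By continuity of $\Phi_s$, the next two measures converge to $\nu_{\ell+1}^*$ and $\nu_{\ell+2}^*$. This contradiction proves (3.12).

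*(II) Control of $\Sigma_L$.* Suppose that $\Sigma_L\le\beta$. For small $\beta$ and $\tau$, (3.11) gives $1+P_\ell\ge\frac12\min_E(1+P^*)>0$ on the support, for all $\ell\le L$. We use (3.5), $\int P_\ell\,d\nu_\ell=1$ and the identity $P^3-P^2=(P-1)^2(P+1)+(P-1)$ to obtain

$$\int P_\ell\,d(\nu_{\ell+2}-\nu_\ell)=\frac{\int(P_\ell-1)^2(P_\ell+1)\,d\nu_\ell}{1+D_\ell}+O(\eta_\ell')\ge\frac{D_\ell}{C}-C\eta_\ell'.$$

Put $\chi_\ell=\nu_\ell+\nu_{\ell+1}-\nu_0^*-\nu_1^*$, so that $\nu_{\ell+2}-\nu_\ell=\chi_{\ell+1}-\chi_\ell$. Summation by parts yields

$$\frac{\Sigma_{L+1}}C\le\int P_L\,d\chi_{L+1}-\int P_0\,d\chi_0-\sum_{\ell=1}^L\int(P_\ell-P_{\ell-1})\,d\chi_\ell+o(1).$$

Here $\int P_0\,d\chi_0=o(1)$. Moreover $\int P^*d\chi_{L+1}\le o(1)$, because $P^*\le1+o(1)$ on the support of the orbit and $P^*=1$ on $Z$.

By (3.12), $|\int f\,d\chi_\ell|\le C\alpha\|f\|$ for $\deg f\le2s$ and $\ell\le L+1$. Apply this to $P_L-P^*$ and to $P_\ell-P_{\ell-1}$, and use (3.11) and (3.6). The result is

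$$\Sigma_{L+1}\le C_1\alpha\Sigma_L+o(1),$$

with $C_1\ge1$ independent of $\alpha,\beta,\tau$ and $L$.

Choose $\alpha=1/(2C_1)$, then $\beta$, and then $\tau$ so small that the last term is at most $\beta/2$. Since $\Sigma_0=0$, induction gives $\Sigma_L\le\beta$ for all $L$. The number $\beta$ can be taken arbitrarily small, so (3.7) and (3.11) prove the lemma. □

*Proof of Theorem 3.1 (ii).* It suffices to treat $c$ in the interior of $I_k(X)$. Apply Lemmas 3.4 and 3.5 with $E=X$ and accuracy $\varepsilon/2$. Choose $\nu$ with support $X$ and $\|\nu-\nu^*\|_*<\tau$. By Lemma 3.3, the conditions

$$\Delta_0<\tau,\qquad (1+\Delta_0)^2<1+\varepsilon/2,\qquad \|\nu_0-\nu^*\|_*<\tau$$

hold on a nonempty open set of complete vectors with $\mu(y)>\mu_2$. The assertion follows from Lemma 3.5, (3.9) and $F\le1$. □

### 3.3. Proof of the independence (3.3)

We arrange the initial masses in layers of very different sizes. A restart of degree $s$ removes as many leading layers as it can cover with $s$ zeros. The layers will be chosen so that each degree arrives at a layer of its own, which carries the prescribed cycle.

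Let $Y_1,\dots,Y_r$ be disjoint nonempty finite subsets of $J$. Let $\xi$ be a positive weight function on their union, and put $p_i=1-2^{-i}$. Consider a family of nonnegative measures $\nu^\kappa$ on this union, not necessarily normalized. It has the *state* $(i,g)$ if the polynomial $g$ has no zero in $Y_i\cup\dots\cup Y_r$ and, as $\kappa\to0$,

$$\nu^\kappa(\{x\})=\begin{cases}O(\kappa),&x\in Y_n,\ n<i,\\ \kappa^{p_n}\big(g(x)^2\xi(x)+o(1)\big),&x\in Y_n,\ n\ge i.\end{cases}$$

After normalization, such a family converges to the probability measure proportional to $g^2\xi$ on $Y_i$.

**Lemma 3.6.** *Let $\nu^\kappa$ have the state $(i,g)$, where $|Y_i|\le s<|Y_i\cup\dots\cup Y_r|$. Let $j>i$ be the largest index for which $U=Y_i\cup\dots\cup Y_{j-1}$ has at most $s$ points, and put $d=s-|U|<|Y_j|$. Let $h$ be the monic orthogonal polynomial of degree $d$ for the weights $g^2\Pi_U^2\xi$ on $Y_j$. If $h$ has no zero in $Y_j\cup\dots\cup Y_r$, then $\pi_{\nu^\kappa}^2\nu^\kappa$ has the state $(j,g\Pi_Uh)$.*

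*Proof.* The polynomials $\pi=\pi_{\nu^\kappa}$ are bounded, since their zeros lie in $J$. They have minimal norm among monic polynomials of degree $s$, so

$$\int\pi^2d\nu^\kappa\le\int\Pi_U^2h^2d\nu^\kappa=\kappa^{p_j}\Big(\sum_{Y_j}g^2\Pi_U^2h^2\xi+o(1)\Big).$$

The masses in $U$ are of larger order than $\kappa^{p_j}$. Every limit of $\pi$ therefore has the form $\Pi_U\tilde h$, with $\tilde h$ monic of degree $d$. The same inequality shows that the weighted norm of $\tilde h$ on $Y_j$ does not exceed that of $h$. Thus $\tilde h=h$ and $\pi\to\Pi_Uh$. This proves the assertion on $Y_j,\dots,Y_r$.

The masses on $Y_1,\dots,Y_{i-1}$ remain $O(\kappa)$. For $x\in U$, orthogonality of $\pi$ to $\Pi_{U\setminus\{x\}}$ gives $\pi(x)\nu^\kappa(\{x\})=O(\kappa^{p_j})$. Consequently

$$\pi(x)^2\nu^\kappa(\{x\})=O(\kappa^{2p_j-p_{j-1}})=O(\kappa).\qquad\square$$

We say that this step *arrives* at layer $j$ with *surplus* $d$. The numbers $j$ and $d$ depend only on $s$, $i$ and the cardinalities of the layers.

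**Lemma 3.7.** *Let $1\le N<K$ and $\tau>0$. For $s=1,\dots,N$ let $\nu^{(s)}$ be a probability measure on $J$ with $s+1$ atoms. Suppose that each of these atoms has at least $K^3$ points of $X$ within distance $\tau/2$. Then there are a probability measure $\nu$ with support $X$ and integers $0\le\ell_s\le K^2$ such that*

$$\|\Phi_s^{\ell_s}\nu-\nu^{(s)}\|_*<\tau,\qquad s=1,\dots,N.$$

*Proof.* *(I) The cardinalities.* We construct indices $1=j_1<\dots<j_N=r$. Layer $j_s$ will have $s+1$ points, and all other layers will have one point. For $s\ge2$, the steps of degree $s$ starting at layer $1$ will arrive at $j_s$ with surplus zero.

Suppose that the cardinalities up to $j_{s-1}$ are fixed. They are all at most $s$. Append a long row of one-point layers, and follow the steps of degree $s$ until they first arrive at an index $j>j_{s-1}$. This layer has one point, so the surplus is zero. The last step removes at least one old point, so $j\le j_{s-1}+s$. Set $j_s=j$, enlarge this layer to $s+1$ points, and discard the later layers. This changes none of the arrivals or surpluses considered so far.

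In total there are at most $N(N+1)/2$ layers and at most $N(N+1)$ points. Let $\ell_s<r$ be the number of steps in which degree $s$ reaches $j_s$, with $\ell_1=0$. We follow degree $s$ only for these steps.

*(II) The points and weights.* We choose the layers in increasing order. A polynomial $h$ from Lemma 3.6 depends only on the layers up to the arrival index. So when $Y_j$ is to be chosen, the polynomials $h$ of all arrivals before $j$ are already known, for all degrees.

We take the points of $Y_j$ from $X$, avoiding the zeros of these polynomials and all points already used. Each degree arrives at each layer at most once. Its surplus is zero at one-point layers and at most $N$ at the other $N$ layers. Hence at most $N^3+N(N+1)<K^3$ points are forbidden at any time.

A one-point layer receives any admissible point and weight one. All arrivals at it have $h=1$.

Now let $j=j_s$, and let $g_s$ be the state polynomial of degree $s$ at this layer, with $g_1=1$. Since the surplus is zero, $g_s$ is determined by the earlier layers, and it vanishes at no admissible point. Choose distinct admissible points, one within $\tau/2$ of each atom of $\nu^{(s)}$. Choose their weights so that $g_s^2\xi$ reproduces the masses of $\nu^{(s)}$. The resulting measure has distance at most $\tau/2$ from $\nu^{(s)}$.

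A larger degree may arrive at this layer with surplus $d>0$, and we must ensure that its polynomial $h$ has no zero in $Y_j$. For $x\in Y_j$, the value $h(x)$ is a rational function of the weights on $Y_j$. It is not identically zero: when the weights concentrate on $d+1$ points including $x$, the limit of $h$ alternates strictly in sign on these points. An arbitrarily small change of the weights therefore makes all these finitely many values nonzero. We keep the normalization of $g_s^2\xi$ on $Y_j$ at distance less than $\tau$ from $\nu^{(s)}$.

*(III) The measure.* The family $\nu^\kappa=\sum_i\kappa^{p_i}\xi|_{Y_i}$ has the state $(1,1)$. By (I) and (II), Lemma 3.6 applies to the first $\ell_s$ steps of degree $s$ and leads to the state $(j_s,g_s)$. For small $\kappa$, the normalization of $\nu^\kappa$ thus satisfies all the required inequalities. By continuity of the maps $\Phi_s$, they persist when sufficiently small masses are added at the unused points of $X$. □

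*Proof of Theorem 3.1 (iii).* Scale $H$ so that $\mu_1-\mu_m=1$. Then $X\subset[\gamma/(1+\gamma),1]$, and we fix $J$ with this interval in its interior.

Suppose that no suitable $\delta$ exists. Then there are counterexamples with sets $X_n$, numbers $\delta_n\to0$ and targets $c_k^{(n)}\in I_k(X_n)$. Along a subsequence, $X_n$ converges in the Hausdorff distance to a compact set $E$, and $c_k^{(n)}\to c_k$. By continuity of the minimax values, $c_k\in I_k(E)$.

Put $N=\min(K,|E|)-1$. For $1\le s\le N$ choose $c_{s+1}'$ in the interior of $I_{s+1}(E)$ within $\varepsilon/4$ of $c_{s+1}$. Let $\nu^{(s)}$ be the measure from Lemma 3.4 for this value. Choose one $\tau$ for which Lemma 3.5 holds with accuracy $\varepsilon/4$ for all these measures. For large $n$:

- $X_n$ lies within distance $\tau$ of $E$;
- by (3.2), each point of $E$ has at least $K^3$ points of $X_n$ within distance $\tau/2$;
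- $|c_k^{(n)}-c_k|\le\varepsilon/4$ for all $k$;
- $e_s(X_n)^2\le\varepsilon/4$ for $N<s<K$, because $e_s(E)=0$ for these $s$.

Fix such an $n$ and take $\nu$ from Lemma 3.7. If $N=0$, take any probability measure with support $X_n$. By Lemma 3.3 there is a nonempty open set of complete vectors with $\mu(y)>\mu_2$ on which $\Delta_0<\tau$, $(1+\Delta_0)^2<1+\varepsilon/4$, and the orbit of each degree $s\le N$ satisfies $\|\nu_{\ell_s}-\nu^{(s)}\|_*<\tau$.

For $s\le N$, the tail of this orbit from $\ell_s$ on is a $\tau$-orbit. Lemma 3.5 gives $|F(\nu_\ell)-c_{s+1}^{(n)}|\le3\varepsilon/4$ for all $\ell\ge\ell_s$. For $s>N$, both $F(\nu_\ell)$ and $c_{s+1}^{(n)}$ lie in $[0,\varepsilon/4]$. In either case (3.9) yields (3.3) with the targets $c_k^{(n)}$. This contradicts the choice of the counterexamples. □

### 3.4. Restatement for the generalized eigenvalue problem

Let $\lambda_1<\dots<\lambda_m$ be the distinct eigenvalues of $(A,M)$ and $\rho(u)=u^TAu/u^TMu$. With $y=A^{1/2}u$ one has

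$$X=\{\lambda_1^{-1}-\lambda_j^{-1}:j\ge2\},\qquad \frac{\rho(u^{(\ell)})-\lambda_1}{\lambda_2-\rho(u^{(\ell)})}=\frac{\lambda_1}{\lambda_2}\,\Delta_\ell.$$

The substitution preserves open sets and null sets, and the constant $\lambda_1/\lambda_2$ cancels in successive quotients. Theorem 3.1 therefore holds, with this set $X$, for the restarted minimization of $\rho$ in Krylov subspaces of $A^{-1}M$.

## 4. Examples and consequences

Theorem 3.1 turns questions about several iterations into questions about the numbers $e_d$. We use it in the following form.

**Corollary 4.1.** *Let $E\subset(0,\infty)$ be finite and nonempty, $c_k\in I_k(E)$ for $k=2,\dots,K$, and $\varepsilon>0$. There are a positive definite diagonal matrix with $m>K$ and a nonempty open set of initial vectors on which $|\sigma_k-c_k|<\varepsilon$ for all these $k$.*

*Proof.* Form $X$ by splitting each point of $E$ into $K^3$ nearby points, and take $\mu_1>\max X$. As the clusters shrink, the gap ratio stays bounded below and $I_k(X)\to I_k(E)$. Apply Theorem 3.1 (iii). □

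**Example I: A spectrum which fills an interval.** Fix $\mu_1,\mu_2,\mu_m$, and let the remaining eigenvalues become dense in $[\mu_m,\mu_2]$. Then $e_d(X)\to1/T_d(1+2\gamma_1)$. Writing $B_k=T_{k-1}^{-2}(1+2\gamma_1)$ for the factor in (2.1), we get

$$I_k(X)\to\Big[\frac{B_k}{2-B_k},\,B_k\Big].$$

This is exactly how far (2.1) can be improved asymptotically, in this limit, on a set of initial vectors of positive measure. Since $B_k/(2-B_k)>B_k^2$, such an improvement saves less than half of the restarts.

By part (iii), the improvement can be granted to some dimensions and withheld from the others at will. For $\gamma_1=10^{-3}$ the limit intervals are, to four digits,

$$I_4=[0.9321,\,0.9649],\qquad I_5=[0.8844,\,0.9387].$$

So on *every* matrix with this gap ratio and a sufficiently dense spectrum, $k=4$ is asymptotically faster per restart than $k=5$ on an open set of initial vectors. More generally, $T_d(1+2\gamma_1)=1+2d^2\gamma_1+O(\gamma_1^2)$. The same reversal therefore occurs for fixed $k<k'$ and sufficiently small $\gamma_1$ whenever $k'-1<\sqrt2\,(k-1)$.

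**Example II: Nested clusters.** Here all possible rankings can be determined.

**Corollary 4.2.** *Let $k_1,\dots,k_{K-1}$ be an ordering of $2,\dots,K$. There is a matrix with $m>K$ for which*

$$\sigma_{k_1}(y)>\sigma_{k_2}(y)>\dots>\sigma_{k_{K-1}}(y)$$

*holds on a set of positive measure if and only if $k_i\le2k_j-2$ for all $i<j$. In this case the set can be taken open.*

*Proof.* Put $s_i=k_i-1$. If $s_i\ge2s_j$, then almost everywhere $\sigma_{k_i}\le e_{2s_j}(X)^2\le\sigma_{k_j}^2<\sigma_{k_j}$. This proves necessity.

Conversely, the numbers $n_j=1+\max_{i\le j}s_i$ are nondecreasing and satisfy $s_j<n_j\le2s_j$. We construct sets $E_1\subseteq E_2\subseteq\cdots$ with $|E_j|=n_j$, and numbers $c_{k_1}>c_{k_2}>\cdots>0$, such that

$$e_{2s_i}(E_j)<c_{k_i}<e_{s_i}(E_j)^2\qquad\text{for }i\le j.$$

Start with any $n_1$ positive points. To obtain $E_j$, add $n_j-n_{j-1}$ points so close to $E_{j-1}$ that the earlier strict inequalities persist. Since $e_{2s_j}(E_j)=0<e_{s_j}(E_j)$, every sufficiently small $c_{k_j}>0$ is admissible. Apply Corollary 4.1 to the last set. □

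Within the range $k,\dots,2k-2$, even the values of the factors are free. Take $E=\{\zeta,1,2,\dots,2k-3\}$ with small $\zeta>0$. Then $e_{2k-2}(E)=0$, while Lagrange interpolation at $0$ shows that $e_{2k-3}(E)\to1$ as $\zeta\to0$. Hence $I_k(E),\dots,I_{2k-2}(E)$ all tend to $[0,1]$. Every point of $[0,1]^{k-1}$ is thus approximated by $(\sigma_k,\dots,\sigma_{2k-2})$ on an open set, for a suitable matrix.

**Example III: Polynomial preimages.** These spectra give the exact information which one observed factor carries about each of the others.

**Corollary 4.3.** *Let $2\le k\le K$ and $j(k')=\lfloor(k'-1)/(2k-2)\rfloor$. If $m>K$, then for almost every $y$*

$$\sigma_{k'}(y)\le T_{j(k')}^{-2}\big(1/\sigma_k(y)\big),\qquad 2\le k'\le K. \tag{4.1}$$

*These bounds are simultaneously sharp for $k'\ne k$. More precisely, let $c\in(0,1)$ and $\varepsilon>0$. There are a matrix and a nonempty open set of initial vectors on which $|\sigma_k-c|<\varepsilon$ and $|\sigma_{k'}-T_{j(k')}^{-2}(1/c)|<\varepsilon$ for all $k'\in\{2,\dots,K\}\setminus\{k\}$.*

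*Proof.* Put $s=k-1$ and $j=j(k')$. Theorem 3.1 (i) gives $e_{2s}(X)\le\sigma_k$ and $\sigma_{k'}\le e_{2sj}(X)^2$ almost everywhere. So (4.1) follows from (1.2).

For the sharpness, let $W\subset[-1,1]$ consist of the extremal points of $T_1,\dots,T_K$. Put

$$P(x)=\frac1c\Big(1-\frac x\zeta\Big)\prod_{i=1}^{2s-1}\Big(1-\frac xi\Big),\qquad E=P^{-1}(W).$$

For $w\in W$ and small $\zeta>0$, the polynomial $P-w$ has $2s$ simple real zeros, which tend to $0,1,\dots,2s-1$ as $\zeta\to0$. They are positive because $P>1$ on $(-\infty,0]$. The polynomial $cP$ shows that $e_{2s}(E)\le c$. Hence $e_{k'-1}(E)\le1/T_j(1/c)$.

Conversely, let $\deg q\le k'-1$ and $q(0)=1$. Expand $q=\sum_{i=0}^jg_iP^i$ with $\deg g_i<2s$, and put $f(w)=\sum_ig_i(0)w^i$. Then $f(1/c)=1$. For $w\in W$, the polynomial $\sum_ig_i(x)w^i$ has degree less than $2s$ and interpolates $q$ on $P^{-1}(w)$. The Lagrange basis polynomials for these nodes, evaluated at $0$, tend to $1,0,\dots,0$. Thus $|f(w)|\le(1+o(1))\max_E|q|$, uniformly in $q$. Interpolating $f$ at the extremal points of $T_j$, or noting that $f$ is constant if $j=0$, we obtain

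$$1=f(1/c)\le(1+o(1))\,T_j(1/c)\max_E|q|.$$

Therefore $e_{k'-1}(E)\to1/T_j(1/c)$. For $k'=k$ this says $e_s(E)\to1$, so $c\in I_k(E)$ for small $\zeta$. Apply Corollary 4.1 with $c_k=c$ and $c_{k'}=e_{k'-1}(E)^2$ for $k'\ne k$. □

## 5. Conclusion

For a matrix with more than $k$ distinct eigenvalues, the asymptotic factor of the restarted iteration of dimension $k$ has the essential range $[e_{2k-2},e_{k-1}^2]$. No estimate that holds on a set of initial vectors of positive measure can have a factor below the left endpoint. For sufficiently crowded spectra with a gap ratio bounded below, finitely many dimensions can be placed independently in their intervals, up to a prescribed error, by one choice of the initial vector. Running them from a common vector then imposes essentially no relation beyond those imposed by the spectrum.

Two questions remain open. One is the joint range for a fixed matrix with well separated unwanted eigenvalues. The other is the probability of a reversed ranking under a random start, which the present construction shows only to be positive.
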